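# Budgeted Min-Max Regret Cuts and Matchings in the Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under budgeted uncertainty, the min-max version of a polynomially solvable 0-1 problem stays polynomial. We show that its min-max regret version can be $\Sigma_2^p$-complete. With the budget Γ in the input and polynomially bounded costs, it is $\Sigma_2^p$-hard to approximate the optimal regret within any constant below 3/2 for $s$-$t$ cuts, and within any constant below 2 for two-commodity cuts. The latter bound is tight unless the polynomial hierarchy collapses. A randomised algorithm with an **NP** oracle achieves the factor 2 whenever feasibility testing and linear optimisation over the uncertainty set take polynomial time.

Perfect matchings behave differently. With unary deviations, their adversarial problem is equivalent to Exact Matching. On bipartite graphs it has a fully polynomial randomised approximation scheme, even for binary data. Unless the hierarchy collapses, the regret problem is therefore not strongly $\Sigma_2^p$-hard, and on bipartite graphs no constant factor above 1 is $\Sigma_2^p$-hard. The exact problem with binary deviations remains open.

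## KEYWORDS

robust optimisation, min-max regret, uncertainty budget, polynomial hierarchy, hardness of approximation, exact matching

## 1 INTRODUCTION

Given a combinatorial problem with uncertain costs, the *min-max regret* criterion asks for a solution whose worst loss against the optimum in hindsight is smallest. Raschke, Engelhardt and Büsing [22] study this criterion for the *minimum weight perfect matching problem (MWPM)*. For budgeted uncertainty they prove membership in $\Sigma_2^p$. They leave open whether the problem is $\Sigma_2^p$-hard and whether the regret of a given matching can be computed efficiently.

Their question points to a more general one. Can a single budget lift the regret version of an easy problem to the second level of the polynomial hierarchy? The answer matters for solution methods, since $\Sigma_2^p$-hardness rules out compact mixed-integer formulations unless the hierarchy collapses [25]. We show that it can, and we determine the approximation factor at which this obstacle disappears.

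**Uncertainty Sets and Decision Criteria.** Under *interval uncertainty*, all costs may rise to their upper bounds. Under *budgeted uncertainty (B)*, at most Γ of them may do so. We apply min-max regret (MiMaR) to the MWPM, the *minimum $s$-$t$ cut problem (CUT)* and the *minimum two-commodity cut problem (2CUT)*. As in [22], we write $MWPM_B^{MiMaR}$ for the robust problem and $k$-$MWPM_B^{MiMaR}$ for its decision version, and likewise for cuts. The budget Γ is always part of the input.

**Related Work.** With interval uncertainty, the regret version of a polynomially solvable problem lies in **NP**, and the midpoint scenario gives a 2-approximation [19]. It is strongly **NP**-hard for assignments [1] and $s$-$t$ cuts [2]. Under the Unique Games Conjecture, factors below 4/3 are **NP**-hard for assignments [20]. These lower bounds carry over to budgeted uncertainty.

$\Sigma_2^p$-completeness is known for interval regret versions of the knapsack problem [8] and of broad classes of other **NP**-hard problems [14, 15]. In those results the nominal problem already supplies one level of hardness. We know of no earlier $\Sigma_2^p$-hardness result for budgeted regret with a polynomially solvable nominal problem. Table 1 gives an overview.

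*Table 1: Earlier results on min-max regret.*

| uncertainty | nominal problem in **P** | nominal problem **NP**-hard |
|---|---|---|
| interval | in **NP**, often **NP**-hard [1, 2] | often $\Sigma_2^p$-complete [8, 14, 15] |
| budgeted | in $\Sigma_2^p$ (cf. [22]), often **NP**-hard | often $\Sigma_2^p$-complete |

**Polynomial Time Solvable Special Cases.** Budgeted min-max problems reduce to linearly many nominal problems [4], and budgeted regret is polynomial for selection problems [13]. *Exact Matching (EM)* asks for a perfect matching with a prescribed number of red edges. It lies in **RP** [21], and a recent preprint announces a deterministic polynomial algorithm for bipartite graphs [9]. For polynomially bounded weights, EM is equivalent to maximising the sum of the $k$ heaviest edges of a perfect matching [11, 12]. Our Theorem 3 adapts this equivalence to regret.

**Summary of Contributions.** Our main result is that $CUT_B^{MiMaR}$ and $2CUT_B^{MiMaR}$ are strongly $\Sigma_2^p$-hard, even to approximate within constants below 3/2 and 2, respectively (Theorem 2). Randomisation and an **NP** oracle suffice for the factor 2, provided that feasibility testing and linear optimisation over the uncertainty set are polynomial (Theorem 1). Unless the hierarchy collapses, the threshold for $2CUT_B^{MiMaR}$ is thus exactly 2.

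Under the same assumption, we answer the hardness question of [22] for regret negatively in two settings: general graphs with unary deviations (Theorem 3), and approximation on bipartite graphs with arbitrary data (Theorem 4).

## 2 COMPLEXITY ANALYSIS

### 2.1 Preliminaries

Input graphs are simple and undirected. A 0-1 problem has a ground set $E$ of size $m$ and a nonempty family $\mathcal X\subseteq 2^E$ of feasible solutions. We write $c(X)=\sum_{e\in X}c_e$, and $\delta(S)$ for the set of edges with exactly one end in $S$.

**Definition 1.** The feasible solutions of *CUT* are the sets $\delta(S)$ with $s\in S$ and $t\notin S$. In *2CUT*, two further vertices $a,b$ are given, and $S$ must also contain exactly one of them.

Two minimum cut computations solve 2CUT [17]. Allowing all edge sets whose removal separates both pairs would change none of our results, because each such set contains a feasible $\delta(S)$ and costs are nonnegative.

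**Definition 2** ([4])**.** Let lower bounds $\underline c\in\mathbb Z_{\ge0}^E$, deviations $\hat c\in\mathbb Z_{\ge0}^E$ and a budget $\Gamma\in\{0,\dots,m\}$ be given. The *budgeted uncertainty set* contains the vectors obtained from $\underline c$ by adding $\hat c_e$ on at most Γ elements $e$.

**Definition 3.** For an uncertainty set $\mathcal U$ and $X,Y\in\mathcal X$, let

$$d(X,Y)=\max_{c\in\mathcal U}\bigl(c(X)-c(Y)\bigr),\qquad \mathrm{Reg}(X)=\max_{Y\in\mathcal X}d(X,Y),\qquad \mathrm{OPT}=\min_{X\in\mathcal X}\mathrm{Reg}(X).$$

The *adversarial problem* is to compute $\mathrm{Reg}(X)$ for a given $X$.

For every uncertainty set,

$$d(X,Z)\le d(X,Y)+d(Y,Z).\tag{1}$$

Let $\mathrm{top}_\Gamma(F)$ be the largest total deviation of at most Γ elements of $F$. For budgeted uncertainty,

$$d(X,Y)=\underline c(X)-\underline c(Y)+\mathrm{top}_\Gamma(X\setminus Y).\tag{2}$$

The condition $\mathrm{OPT}\le k$ reads $\exists X\,\forall Y: d(X,Y)\le k$. Hence our three decision problems lie in $\Sigma_2^p$.

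**Definition 4.** For $\alpha\ge1$, the *$\alpha$-gap problem* is to distinguish $\mathrm{OPT}\le k$ from $\mathrm{OPT}>\alpha k$. A problem is *$\Sigma_2^p$-hard to approximate within $\alpha$* if its $\alpha$-gap problem is $\Sigma_2^p$-hard under polynomial many-one reductions.

The class **MA** is the analogue of **NP** with a bounded-error randomised verifier. If a $\Sigma_2^p$-hard decision or gap problem has such a verifier, then $\mathbf{coNP}\subseteq\mathbf{MA}$ and the polynomial hierarchy collapses [5].

### 2.2 A General Upper Bound

We first show how far second-level hardness can extend. The algorithm uses random halving with an **NP** oracle, a technique of Bshouty et al. [6] and Cai [7]. Here the progress comes from inequality (1).

**Theorem 1.** *Suppose that membership in $\mathcal X$ can be decided, and the rational number $d(X,Y)$ computed, in polynomial time. Then a randomised algorithm with an **NP** oracle runs in expected polynomial time and always returns a solution of regret at most $2\,\mathrm{OPT}$.*

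*Proof.* Bellare, Goldreich and Petrank [3] show that an **NP** oracle allows exactly uniform sampling, in expected polynomial time, from a nonempty subset of $\{0,1\}^m$ given by a polynomial-time membership test. Binary search with the oracle also yields $\mathrm{Reg}(X)$ and a solution $Y$ attaining it.

We maintain a list $\mathcal Y\subseteq\mathcal X$ and the smallest regret $B$ of a solution sampled so far. Initially $\mathcal Y=\emptyset$ and $B=\infty$. The set of *candidates* is

$$\mathcal C=\{X\in\mathcal X\mid 2d(X,Y)<B\text{ for all }Y\in\mathcal Y\}.$$

While the oracle reports $\mathcal C\ne\emptyset$, perform the following round.

1. Sample $X$ uniformly from $\mathcal C$.
2. Find $Y$ with $d(X,Y)=\mathrm{Reg}(X)$.
3. Add both $X$ and $Y$ to $\mathcal Y$, and replace $B$ by $\min\{B,\mathrm{Reg}(X)\}$.

At the end, return the best sampled solution. An optimal solution $X^*$ is then not a candidate, so $B\le 2d(X^*,Y)\le2\,\mathrm{OPT}$ for some $Y\in\mathcal Y$.

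It remains to bound the number of rounds. The set $\mathcal C$ never grows. Consider one round and a candidate $X'$ with $d(X,X')\le d(X',X)$. By (1), the new value of $B$ satisfies

$$B\le d(X,Y)\le d(X,X')+d(X',Y)\le d(X',X)+d(X',Y).$$

One of the last two terms is at least $B/2$, so $X'$ ceases to be a candidate.

For independent uniform $X,X'\in\mathcal C$, the event $d(X,X')\le d(X',X)$ has probability at least 1/2 by symmetry. Each round therefore at least halves the expected size of $\mathcal C$. More than $m+j$ rounds are needed with probability at most $2^{-j}$. □

The assumption on $d$ holds for discrete, interval, budgeted and explicitly given rational polytopal uncertainty sets. Comparing $B$ with $2k$ solves the 2-gap problem without error. Since $\mathbf{ZPP}^{\mathbf{NP}}\subseteq\Sigma_2^p\cap\Pi_2^p$, we obtain:

**Corollary 1.** *No problem satisfying the assumptions of Theorem 1 is $\Sigma_2^p$-hard to approximate within 2, unless $\Sigma_2^p=\Pi_2^p$.*

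### 2.3 Cuts

**Theorem 2.** *The following hold even if all costs are polynomially bounded.*

1. *$CUT_B^{MiMaR}$ is $\Sigma_2^p$-hard to approximate within every constant $1\le\alpha<3/2$.*
2. *$2CUT_B^{MiMaR}$ is $\Sigma_2^p$-hard to approximate within every constant $1\le\alpha<2$.*

*In particular, both decision versions are strongly $\Sigma_2^p$-complete.*

We reduce from the $\Sigma_2^p$-complete problem [23] of deciding a sentence

$$\Phi=\exists u\in\{0,1\}^\ell\ \forall v:\ \varphi(u,v),$$

where $\varphi$ is a Boolean formula. The gap comes from list decoding. This follows the approach of Umans [24], who used dispersers to obtain gaps at the second level.

For a prime $q$, identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. A *word* is a vector $x=(x_i)_{i\in\mathbb F_q}$ over $\mathbb F_q$. Let $\mathrm{agr}(x,z)$ be the number of positions in which the words $x$ and $z$ agree. In a graph whose vertex set contains $\mathbb F_q^2$, a clique *spells* $z$ if its vertices in $\mathbb F_q^2$ are exactly the pairs $(i,z_i)$.

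**Lemma 1.** *Fix $\varepsilon>0$ with $1/\varepsilon\in\mathbb N$. From $\Phi$ one can compute in polynomial time a prime $q$, an integer $\kappa\ge2q+2$ and a graph $H$ with $\mathbb F_q^2\subseteq V(H)$ such that every $\kappa$-clique spells a word and the following hold.*

1. *If $\Phi$ is true, some word $x$ has $\mathrm{agr}(x,z)\le\varepsilon q$ for all words $z$ spelled by $\kappa$-cliques.*
2. *If $\Phi$ is false, every word is spelled by a $\kappa$-clique.*

*Proof.* Choose a prime $q$ with $\ell/\varepsilon^2<q\le2\ell/\varepsilon^2$. For $u\in\{0,1\}^\ell$, let $C(u)$ be the word of values of the polynomial over $\mathbb F_q$ with coefficient vector $u$.

Given a word $z$, the algorithm of Guruswami and Sudan [16] lists all polynomials of degree at most $\ell$ that agree with $z$ in more than $\sqrt{\ell q}$ positions. It runs deterministically in time polynomial in $q$. Since $\varepsilon q>\sqrt{\ell q}$, we can list all $u$ with $\mathrm{agr}(C(u),z)>\varepsilon q$.

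Call $z$ *admissible* if each such $u$ has a $v$ for which $\varphi(u,v)$ is false. Admissibility is an **NP** property: compute the list and guess one $v$ per entry. If $u$ witnesses that $\Phi$ is true, then $x=C(u)$ agrees with each admissible word in at most $\varepsilon q$ positions. If $\Phi$ is false, all words are admissible.

The Cook–Levin theorem gives a CNF formula with variables $z_{i\sigma}$, for $(i,\sigma)\in\mathbb F_q^2$, and auxiliary variables. Its satisfying assignments, restricted to the $z_{i\sigma}$, are precisely the incidence vectors of the admissible words. Repeat a clause until there are at least $q+2$ clauses. Then add the $q$ redundant clauses $\bigvee_\sigma z_{i\sigma}$, and let $\kappa$ be the total number of clauses.

Let $H$ have a vertex for each occurrence of a literal. Two vertices are adjacent if they lie in different clauses and are not complementary. Name the occurrences in the added clauses $(i,\sigma)$. A $\kappa$-clique is a consistent choice of one literal per clause. Hence every $\kappa$-clique spells a word, and the words spelled are exactly the admissible ones. □

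In the cut instance, the decision maker chooses a word and the adversary replies with a clique. To enforce cliques by a budget, we adapt the reduction from Clique to the precedence-constrained knapsack problem [18].

*Proof of Theorem 2.* Take $q,\kappa,H$ from Lemma 1 and set

$$K=\binom\kappa2,\qquad\Gamma=K+q,\qquad U=qK,\qquad L=4U+q\Gamma.$$

Let $\gamma=U$ for CUT and $\gamma=0$ for 2CUT. We construct an instance with

$$\mathrm{OPT}\le\gamma+(1+\varepsilon)U\ \text{ if $\Phi$ is true},\qquad\mathrm{OPT}\ge\gamma+2U\ \text{ if $\Phi$ is false}.\tag{3}$$

The ratio of these bounds is $3/(2+\varepsilon)$ for CUT and $2/(1+\varepsilon)$ for 2CUT. For sufficiently small $\varepsilon$, this proves the theorem.

*Construction.* The graph has vertices $s,t,a,b$, one vertex for each element of $V(H)\cup E(H)$, and two vertices $p_{i\sigma},r_{i\sigma}$ for each $(i,\sigma)\in\mathbb F_q^2$. For each $i$, it contains the path

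$$s,\ p_{i,0},\ r_{i,0},\ p_{i,1},\ r_{i,1},\ \dots,\ p_{i,q-1},\ r_{i,q-1},\ t.$$

We call $\{p_{i\sigma},r_{i\sigma}\}$ the *letter edge* $(i,\sigma)$. The other edges of these paths are *links*. The edges and their costs are as follows.

| edge | lower bound | deviation |
|---|---|---|
| letter edge | $0$ | $K$ |
| link | $0$ | $L$ |
| $\{s,b\}$ | $0$ | $L$ |
| $\{b,t\}$ | $\gamma$ | $0$ |
| $\{v,t\}$ for $v\in V(H)$ | $(\kappa-1)L$ | $0$ |
| $\{s,e\}$ for $e\in E(H)$ | $0$ | $2L+q$ |

Write $f\Rightarrow g$ for the requirement that $f\in S$ implies $g\in S$. A feasible set $S$ is *valid* if it satisfies

- $e\Rightarrow v$, $e\Rightarrow v'$ and $e\Rightarrow a$ for every $e=\{v,v'\}\in E(H)$;
- $(i,\sigma)\Rightarrow p_{i\tau}$ for every vertex $(i,\sigma)$ of $H$ and every $\tau\ne\sigma$;
- $r_{i\sigma}\Rightarrow b$ for all $i,\sigma$.

Let $\Lambda$ be one more than the sum of all lower bounds and deviations assigned so far. For each implication $f\Rightarrow g$, add $\Lambda$ to the lower bounds of $\{f,g\}$, $\{f,t\}$ and $\{s,g\}$. Missing edges are first created with lower bound and deviation zero.

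These additions contribute $3\Lambda$ to $\delta(S)$ if the implication is violated, and exactly $\Lambda$ otherwise. In every scenario, an invalid set thus costs over $\Lambda$ more than any valid set. The set $\{s,b\}$ is valid. Consequently, optimal adversarial solutions are valid, and invalid sets have regret above $\Lambda>3U$. We may restrict both players to valid sets and ignore the added costs, which cancel. We abbreviate $d(\delta(S),\delta(S'))$ to $d(S,S')$.

For a word $x$, define

$$S_x=\{s,b\}\cup\{p_{i\sigma}\mid\sigma\le x_i\}\cup\{r_{i\sigma}\mid\sigma<x_i\}.$$

This set is valid for both problems. Of the edges in the table, it cuts exactly the letter edges $(i,x_i)$, all edges $\{s,e\}$, and $\{b,t\}$. Its cost under $\underline c$ is $\gamma$.

*If $\Phi$ is true.* Take $x$ from Lemma 1 and any valid $S'$. Suppose that $S'$ contains $j$ elements of $V(H)$ and $h$ elements of $E(H)$, and leaves $\lambda\le q$ of the letter edges $(i,x_i)$ uncut. Validity gives $h\le\binom j2$. By (2),

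$$d(S_x,S')\le\gamma\cdot\mathbf 1[b\notin S']+\lambda K+q\min\{h,\Gamma\}+L\eta,\tag{4}$$

where $\eta=2\min\{h,\Gamma\}-(\kappa-1)j$. For $j>0$, the integer $\eta$ satisfies:

- If $j<\kappa$, then $\eta\le j(j-\kappa)<0$.
- If $j>\kappa$, then $\eta\le2K+2q-(\kappa-1)(\kappa+1)=2q-(\kappa-1)<0$.
- If $j=\kappa$, then $\eta=2(h-K)\le0$.

Whenever $\eta<0$, the right-hand side of (4) is at most $2U+q\Gamma-L<0$. If $j=0$, then $h=\eta=0$, and it is at most $\gamma+U$.

The remaining case is $j=\kappa$ and $h=K$. Here $S'$ contains the vertices and edges of a $\kappa$-clique, which spells some word $z$. Moreover $a\in S'$, and (4) becomes

$$d(S_x,S')\le\gamma\cdot\mathbf 1[b\notin S']+\lambda K+U.$$

If $b\in S'$, then $a$ and $b$ are not separated. This is possible only for CUT, where the bound is at most $2U=\gamma+U$.

If $b\notin S'$, then $S'$ contains no $r_{i\sigma}$, but it contains every $p_{i\tau}$ with $\tau\ne z_i$. It therefore cuts the letter edge $(i,x_i)$ whenever $x_i\ne z_i$. Hence $\lambda\le\mathrm{agr}(x,z)\le\varepsilon q$, and the bound is at most $\gamma+(1+\varepsilon)U$. This proves the first half of (3).

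*If $\Phi$ is false.* Let $S$ be valid. Suppose first that $S$ contains a vertex of $H$, or cuts a link or $\{s,b\}$. Comparing it with any $S_x$ gives regret at least $L-\gamma\ge3U\ge\gamma+2U$.

Otherwise, $b\in S$ and $S$ contains no element of $V(H)\cup E(H)$. Its cost under $\underline c$ is $\gamma$, and it cuts all edges $\{s,e\}$. It also cuts at least one letter edge $(i,x_i)$ on each path. By Lemma 1, the resulting word $x$ is spelled by a $\kappa$-clique $Q$. Put

$$S'=\{s,a\}\cup V(Q)\cup E(Q)\cup\{p_{i\tau}\mid\tau\ne x_i\}.$$

This set is valid for both problems and costs $\kappa(\kappa-1)L=2KL$ under $\underline c$. It cuts neither the $K$ edges $\{s,e\}$ with $e\in E(Q)$ nor the $q$ letter edges $(i,x_i)$. Letting these Γ edges deviate gives

$$d(S,S')\ge\gamma-2KL+K(2L+q)+qK=\gamma+2U.$$

This completes the proof of (3). The construction takes polynomial time, and all its numbers are polynomially bounded. □

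### 2.4 Perfect Matchings

For cuts, the budget lets the adversary search for cliques. For matchings with unary deviations, it gives the adversary exactly the power of EM.

**Theorem 3.** *Let the deviations be encoded in unary and the lower bounds in binary.*

1. *The adversarial problem of $MWPM_B^{MiMaR}$ is equivalent to EM under deterministic polynomial-time Turing reductions.*
2. *$k$-$MWPM_B^{MiMaR}$ lies in **MA**. It lies in **NP** if and only if EM lies in **coNP**.*

*Proof.* *Reduction to EM.* Let $w(N)$ be the amount by which $\underline c(N)$ exceeds the cost of a cheapest perfect matching under $\underline c$. Sort the given matching $M$ by nonincreasing deviation. By (2),

$$\mathrm{Reg}(M)=w(M)+\max\bigl\{\hat c(P\setminus N)-w(N)\ \big|\ |P\setminus N|\le\Gamma\bigr\},\tag{5}$$

where $P$ ranges over the prefixes of $M$, including the empty one, and $N$ over the perfect matchings. The maximum is nonnegative, so only matchings with $w(N)\le R:=\hat c(M)$ matter.

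We next replace $w$ by small weights. Edmonds' algorithm [10] yields an optimal dual solution of the perfect matching program with odd-cut constraints. It has reduced costs $\pi_e\ge0$ and values $\pi_B\ge0$ on a polynomial-size family $\mathcal B$ of odd vertex sets. Strong duality gives

$$w(N)=\sum_{e\in N}\pi_e+\sum_{B\in\mathcal B}\pi_B\bigl(|N\cap\delta(B)|-1\bigr).$$

The multipliers of the values $\pi$ are nonnegative integers with sum below $T=|V|(|\mathcal B|+1)$. Define $w'(N)$ by replacing each $\pi$ with $\lceil T\min\{\pi,R+1\}\rceil$.

If $w(N)\le R$, no contributing value is truncated, and $\lfloor w'(N)/T\rfloor=w(N)$. If $w(N)\ge R+1$, then $w'(N)\ge T(R+1)$, whether or not a contributing value is truncated. Up to an additive constant, $w'(N)$ is a sum of polynomially bounded nonnegative integer edge weights.

To evaluate (5), it now suffices to find, for each prefix $P$, all attainable triples

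$$\bigl(|P\cap N|,\ \hat c(P\cap N),\ w'(N)\bigr).$$

There are polynomially many possibilities. Combine the three edge weights as digits of one polynomially bounded weight $\omega$, in a base large enough to prevent carries. Replace each edge $e$ by a path with $2\omega_e+1$ edges, and colour $\omega_e$ of its odd-numbered edges red. Each triple can then be tested by one EM query.

*Reduction from EM.* Consider an EM instance $G$ with an even number of vertices and target $r$, where $1\le r\le|E(G)|$. The other instances are easy. Replace every edge by a path with three edges, and add an arbitrary perfect matching $M_0$ on the original vertices. Let $M$ consist of $M_0$ and all middle edges.

Give lower bound 1 to the edges of $M_0$ and to one outer edge of each red path. All other lower bounds are 0. The middle edges of red paths have deviation 2, the remaining edges of $M$ have deviation 0, and edges outside $M$ have deviation $2\underline c(M)+r$. Set $\Gamma=r$.

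If a perfect matching $N$ uses the outer edges of $j$ red paths, then

$$d(M,N)=\underline c(M)+2\min\{j,r\}-j-|N\cap M_0|\le\underline c(M)+r.$$

Equality holds exactly when $j=r$ and $N\cap M_0=\emptyset$, that is, when $N$ represents a solution of the EM instance. This proves the first claim.

Every perfect matching $M'\ne M$ uses an edge outside $M$, so $d(M',M)\ge\underline c(M)+r$. Therefore $\mathrm{OPT}\le\underline c(M)+r-1$ if and only if the EM instance has no solution.

*Membership.* Since EM lies in **RP** [21], a randomised verifier can compute the regret of a proposed matching with bounded error. This gives membership in **MA**. If EM lies in **coNP**, both possible answers to every query have certificates, which gives membership in **NP**. The converse follows from the preceding reduction of the complement of EM to the decision problem. □

**Corollary 2.** *$k$-$MWPM_B^{MiMaR}$ is not strongly $\Sigma_2^p$-hard unless the polynomial hierarchy collapses.*

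For binary deviations, scaling alone does not approximate the regret. It can be a small difference of exponentially larger costs and deviations. On bipartite graphs, Newton's identities let us compute only the terms that matter.

**Theorem 4.** *Let $M$ be a perfect matching in a bipartite graph with budgeted uncertainty and binary data, and let $0<\varepsilon<1$. A randomised algorithm, polynomial in the input size and $1/\varepsilon$, returns a number that never exceeds $\mathrm{Reg}(M)$ and is at least $(1-\varepsilon)\mathrm{Reg}(M)$ with probability at least 3/4.*

*Proof.* Let $n=|M|$. Build a digraph with node set $M$. For each edge $g\notin M$ joining the left end of $e\in M$ to the right end of $f\in M$, add two arcs from $e$ to $f$. The *plain* arc has gain $\underline c_e-\underline c_g$, and the *marked* arc has gain $\underline c_e+\hat c_e-\underline c_g$.

A *packing* is a possibly empty set of node-disjoint directed cycles with at most Γ marked arcs in total. Packings correspond to perfect matchings $N$ together with at most Γ deviating edges in $M\setminus N$. The maximum gain of a packing is therefore $\mathrm{Reg}(M)$.

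*Rounding.* Call a closed walk *short* if it has at most $n$ arcs and at most Γ marks, counted with multiplicity. Dynamic programming gives the maximum gain $\rho\ge0$ of a short closed walk, where the empty walk is allowed. If $\rho=0$, then $\mathrm{Reg}(M)=0$. A short closed walk splits into at most $n$ cycles, each of which is a packing. Hence $\rho\le n\,\mathrm{Reg}(M)$.

Assume $\rho>0$. Set $\Delta=\varepsilon\rho/n^2$, divide all gains by $\Delta$, and round them down. A packing has at most $n$ arcs, and $n\Delta\le\varepsilon\,\mathrm{Reg}(M)$. The maximum rounded gain $g^*$ of a packing thus satisfies

$$(1-\varepsilon)\mathrm{Reg}(M)\le\Delta g^*\le\mathrm{Reg}(M).$$

Let $h=\lceil n^2/\varepsilon\rceil$. Define the *length* of an arc as $h$ minus its rounded gain. Lengths may be negative or exponentially large. However, short closed walks have rounded gain at most $h$, and hence nonnegative length. A packing attaining $g^*\ge0$ has length at most $nh$.

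*Generating functions.* Give each arc $\beta$ an indeterminate $\xi_\beta$. Define the $n\times n$ matrix $A$ by

$$A_{ef}=\sum_{\beta:\,e\to f}\xi_\beta\,y^{\mathrm{mark}(\beta)}z^{\mathrm{length}(\beta)},$$

where $\mathrm{mark}(\beta)\in\{0,1\}$, and compute modulo $y^{\Gamma+1}$. Write $\det(I-\theta A)=\sum_iD_i\theta^i$. By the cycle expansion of the determinant, $D_i$ is a signed sum over the packings with $i$ arcs. Distinct packings have distinct monomials in $\xi$. Newton's identities give

$$D_0=1,\qquad iD_i=-\sum_{j=1}^i\mathrm{tr}(A^j)\,D_{i-j}.\tag{6}$$

For $j\le n$, the trace $\mathrm{tr}(A^j)$ is a sum over short closed walks, so it contains no negative power of $z$. We may therefore evaluate (6) modulo $z^{nh+1}$.

*Computing the traces.* Substitute independent uniform values from $\{1,\dots,4n\}$ for the $\xi_\beta$. The *type* of a walk consists of its first node, last node, number of arcs and number of marks. For each type with at most $n$ arcs and Γ marks, compute the minimum length by dynamic programming. Of the generating function of that type, store only the $nh+1$ coefficients starting at this minimum.

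If a walk is within $nh$ of the minimum for its type, the same holds after deleting its last arc. Indeed, replacing the remaining prefix by a shortest walk of the same type preserves the type of the whole walk. The stored coefficients for $j$ arcs can thus be computed exactly from those for $j-1$ arcs.

For closed walks the minima are nonnegative. The stored coefficients therefore determine all required traces modulo $z^{nh+1}$. Every number in these computations and in (6) has polynomial bit length.

*Output.* Return $\Delta$ times the largest value $ih-l$ such that $l\le nh$ and $D_i$ has a nonzero term with $z$-exponent $l$. Each such term comes from a packing of rounded gain $ih-l$, so the output is at most $\Delta g^*$. The coefficient containing an optimal packing is a nonzero polynomial of degree at most $n$ in $\xi$. By the Schwartz–Zippel lemma, it survives the substitution with probability at least 3/4. □

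**Corollary 3.** *On bipartite graphs, $MWPM_B^{MiMaR}$ is not $\Sigma_2^p$-hard to approximate within any constant $\alpha>1$, unless the polynomial hierarchy collapses.*

*Proof.* Given a proposed matching, run the algorithm of Theorem 4 with $\varepsilon\le1-1/\alpha$, and accept if its output is at most $k$. A matching of regret at most $k$ is always accepted. A matching of regret above $\alpha k$ is rejected with probability at least 3/4. The $\alpha$-gap problem thus has an **MA** verifier. □

## 3 CONCLUSION

One uncertainty budget suffices to make the regret version of a polynomially solvable problem $\Sigma_2^p$-complete. For two-commodity cuts, this hardness holds for every constant factor below 2 and, unless the hierarchy collapses, ends at 2. Table 2 collects the results.

*Table 2: $\Sigma_2^p$-hardness of budgeted min-max regret. The entries "not hard" assume that the polynomial hierarchy does not collapse.*

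| problem | exact, unary data | constant factor $\alpha>1$, binary data |
|---|---|---|
| two-commodity cut | complete | hard for $\alpha<2$, not hard for $\alpha\ge2$ |
| $s$-$t$ cut | complete | hard for $\alpha<3/2$, not hard for $\alpha\ge2$ |
| bipartite perfect matching | not hard | not hard |
| general perfect matching | not hard | not hard for $\alpha\ge2$ |

Two gaps remain. The threshold for $s$-$t$ cuts lies between 3/2 and 2. For matchings with binary deviations, we have not settled the exact problem, nor factors below 2 on general graphs. By (5), a randomised polynomial algorithm for minimum weight Exact Matching with binary weights would place the decision problem in **MA** in these cases as well.
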